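# Round Bounds for Black-Box Reductions to Half-Integral Rounding

Claude

*Autonomous unpublished manuscript*

**Abstract.** Doerr (STACS 2006) rounds $n$ numbers of binary length $\ell$ by $\ell$ successive calls to a procedure for half-integral vectors. We study how far this can be improved by reductions that see the constraints only through such a procedure, but may make many calls in each round.

For a single exact cardinality constraint, a reduction with $N$ calls cannot save even one round if $15\cdot 4^\ell N\ln n\le n$. For Chernoff type error bounds on $m=n^{O(1)}$ constraints, a deterministic reduction with at most $m$ calls cannot save a round if $\ell\le\log_2 n-O(\log\log n)$.

For arbitrary real matrices, polynomially many calls and a constant factor loss in the error, we determine the optimal number of rounds up to an additive $O(\log\log n)$. It is $\frac12\log_2 n$ for (non-uniform) deterministic reductions and $\frac14\log_2 n$ for randomized reductions that may fail with probability $\frac13$.

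## 1 Introduction and Results

In a rounding problem we are given $x\in[0,1]^n$ and look for $y\in\{0,1\}^n$ such that certain linear forms take nearly the same values at $x$ and $y$. This is often much easier when $x$ is half-integral, because then only a sign has to be chosen for each fractional variable. A standard approach is to solve this special case and lift the solution by a general reduction. This paper is about the cost of the lifting.

### 1.1 Digit by Digit Rounding

The known reduction goes back to Beck and Spencer [BS84] and to Lovász, Spencer and Vesztergombi [LSV86]. It removes the last binary digit of $x$ by one half-integral rounding and repeats. This at most doubles the error. See [Doe00] for a refinement of the constant and [DFKO06] for an application to matrix rounding.

Doerr [Doe06] showed that the reduction preserves much more. By his Theorem 1, it preserves marginals, negative correlation and exact cardinality constraints. By his Theorem 2, it preserves bounds of the form

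$$|(Ax)_i-(Ay)_i|\le c\sqrt{\max\{(Ax)_i,\ln(2m)\}\ln(2m)},\qquad i\in[m], \tag{1}$$

for $A\in[0,1]^{m\times n}$, up to a change of the constant $c$. He used this to simplify and derandomize the roundings of Srinivasan [Sri01] and Gandhi et al. [GKPS02].

### 1.2 Adaptivity

The reduction is so general because it never looks at the constraints. On the other hand, each of its $\ell$ calls depends on the answer to the previous one. Can an equally general reduction handle several digits at once, perhaps by making many calls in parallel?

Rounds of oracle calls have been studied for other problems, for example by Karp, Upfal and Wigderson [KUW88] and by Balkanski and Singer [BS18]. For the reduction to half-integral rounding, we are not aware of an earlier lower bound.

### 1.3 Our Contribution

Our reductions have unlimited computing power, but learn about the constraints only through their calls. We write $N$ for the total number of calls and $\log$ for $\log_2$.

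**Cardinality constraints.** Suppose one cardinality constraint has to hold with probability one. Then $\ell$ calls are necessary for every $\ell\le\log n-2$, and $\ell$ rounds are necessary whenever $15\cdot4^\ell N\ln n\le n$ (Theorem 1). In these ranges, the reduction of [Doe06, Theorem 1] is exactly optimal.

**Derandomizations.** Suppose the half-integral procedure satisfies (1) with $c=3$, and $N\le m=n^{O(1)}$. Then a deterministic reduction needs $\ell$ rounds to achieve (1) with any fixed constant, for all $\ell\le\log n-3\log\log n-O(1)$ (Theorem 2). So [Doe06, Theorem 2] is exactly optimal in this range.

**General matrices.** Suppose the half-integral procedure has error at most $\frac12$ on an arbitrary real matrix, and $n^{10}$ calls are allowed. We show that the best error achievable in $r\ge1$ rounds is

$$2^{-r}n^{1/2}\ \text{ for deterministic reductions},\qquad 2^{-r}n^{1/4}\ \text{ for randomized reductions},$$

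up to polylogarithmic factors and an additive constant (Theorems 3, 4 and 5). For constant error, one round per digit is therefore optimal up to about $\frac12\log n$ and $\frac14\log n$ digits, respectively. All further digits together cost only $O(\log\log n)$ more rounds.

All our bounds on rounds rest on one observation. If the answers are random, then each round moves every linear combination of answers by a symmetric step. The midpoint of two grid points lies in the grid of half the mesh. Hence a symmetric step gains at most one binary digit, however many calls it involves.

## 2 Roundings, Oracles and Rounds

Write $[n]=\{1,\dots,n\}$, $v(T)=\sum_{i\in T}v_i$ and $\|v\|_A=\|Av\|_\infty$. The all-ones vector is $\mathbf 1$, and we assume $n\ge2$. A vector has *binary length* $\ell$ if it lies in $2^{-\ell}\mathbb Z^n$. The $\ell_1$-distance from $x$ to the vectors of binary length $r$ is

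$$\delta_r(x)=\sum_{i=1}^n\operatorname{dist}(x_i,2^{-r}\mathbb Z).$$

In particular, $\delta_{\ell-1}(2^{-\ell}\mathbf 1)=n2^{-\ell}$.

A *signing* of $S\subseteq[n]$ is a vector $\chi\in\{-1,0,1\}^n$ with support $S$. If $x'\in\{0,\frac12,1\}^n$ equals $\frac12$ exactly on $S$, then its roundings are the vectors $x'+\frac12\chi$. So a half-integral rounding procedure is an *oracle* that answers sets with signings. We call it an *$A$-oracle* if all its answers satisfy $\|\chi\|_A\le1$. Such an oracle exists if and only if $A$ has hereditary discrepancy at most one.

**Definition 1.** An *$(r,N)$-reduction* receives $x\in[0,1]^n$ and works in $r$ rounds. In each round it submits a possibly empty list of non-empty sets and then receives a signing of each. It submits at most $N$ sets in total, where $N\ge1$. Finally it outputs some $y\in\{0,1\}^n$.

When the oracle is deterministic, we may assume that no call is repeated. By fixing the coins, lower bounds for deterministic reductions extend to randomized ones whose guarantee holds for every outcome of the coins.

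**Digit by digit rounding.** Let $x$ have binary length $\ell$. For $k=\ell,\dots,1$, submit the set of coordinates that are odd multiples of $2^{-k}$, and add $2^{-k}$ times the answer to the current vector. This ends in $\{0,1\}^n$. With an $A$-oracle, the error is at most $\sum_k2^{-k}<1$.

## 3 Random Answers

Fix $x$ and a deterministic $(r,N)$-reduction. In this section, every call is answered by an independent, uniformly random signing. Let $S_j$ be the $j$-th set submitted and $\chi_j$ its answer. For a fixed positive set function $w$, put $c_j=w(S_j)\chi_j$. If there is no $j$-th call, put $S_j=\emptyset$ and $\chi_j=c_j=0$. For $\lambda\in\mathbb R^N$ and $0\le t\le r$, define

$$X_t(\lambda)=x+\sum_{j\text{ in rounds }1,\dots,t}\lambda_jc_j,\qquad \varphi_t(u)=\operatorname{dist}(u,2^{t-r}\mathbb Z).$$

Each $\varphi_t$ is 1-Lipschitz with values in $[0,\frac12]$. The midpoint of two elements of $2^{t-r}\mathbb Z$ lies in $2^{t-1-r}\mathbb Z$. Hence

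$$\varphi_{t-1}(u)\le\tfrac12\big(\varphi_t(u+v)+\varphi_t(u-v)\big)\qquad\text{for all }u,v\in\mathbb R. \tag{2}$$

We may generate round $t$ in two steps. First draw preliminary answers. Then draw independent uniform signs $\varepsilon_1,\dots,\varepsilon_n$ and multiply the $i$-th coordinate of all preliminary answers by $\varepsilon_i$. This gives

$$X_t(\lambda)_i=U_i(\lambda)+\varepsilon_iV_i(\lambda), \tag{3}$$

where $U=X_{t-1}$ and $V$ is the contribution of the preliminary answers. Both are determined before $\varepsilon$ is drawn.

**Lemma 1.** *For every fixed $\lambda\in\mathbb R^N$ and $J\subseteq[n]$,*
$$E\prod_{i\in J}\big(1-4\varphi_r(X_r(\lambda)_i)^2\big)\le\prod_{i\in J}\big(1-4\varphi_0(x_i)^2\big).$$

*Proof.* Given $U$ and $V$, the factors $1-4\varphi_t(U_i+\varepsilon_iV_i)^2$ are independent and non-negative. By (2) and convexity of the square, the $i$-th has expectation at most $1-4\varphi_{t-1}(U_i)^2$. Apply this for $t=r,\dots,1$. □

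The next lemma treats all $\lambda$ at once. It yields a constraint that the answers respect and the output does not.

**Lemma 2.** *Let $\kappa>0$ and $\sigma=r\sqrt{2\ln(2N)}$. With probability at least $\frac9{10}$, there is an $a\in[-1,1]^n$ such that*
$$|a\cdot\chi_j|\le\kappa\sqrt{|S_j|}\ \text{ for all }j,\qquad a\cdot(x-y)\ge\frac{\kappa\,\delta_r(x)}{\kappa+10\sigma}.$$

*Proof.* Take $w(S)=|S|^{-1/2}$, so that $\|c_j\|_2\le1$. Put $L=\delta_r(x)/(\kappa+10\sigma)$ and $\Phi_t(\lambda)=\sum_i\varphi_t(X_t(\lambda)_i)$. Note that $\Phi_0=\delta_r(x)$. By (2) and (3), all $\lambda$ with $\|\lambda\|_1\le L$ satisfy

$$\Phi_{t-1}(\lambda)-\Phi_t(\lambda)\le Z_t:=\max_{\|\mu\|_1\le L}\ \frac12\sum_i\varepsilon_i\Big(\varphi_t\big(U_i(\mu)-V_i(\mu)\big)-\varphi_t\big(U_i(\mu)+V_i(\mu)\big)\Big).$$

The choice $\mu=0$ shows that $Z_t\ge0$.

We use the contraction principle (see [SB14, Lemma 26.9]): for a bounded set $W\subseteq\mathbb R^n$ and a 1-Lipschitz function $\varphi$,
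$$E\sup_{v\in W}\sum_i\varepsilon_i\varphi(v_i)\le E\sup_{v\in W}\varepsilon\cdot v.$$
Condition on everything drawn before $\varepsilon$. Each of $U(\mu)\pm V(\mu)$ has the form $x+\sum_j\mu_jc_j'$ with fixed vectors $c'_j$ of length at most one. For such vectors,
$$E\max_{\|\mu\|_1\le L}\varepsilon\cdot\Big(x+\sum_j\mu_jc'_j\Big)=L\,E\max_j|\varepsilon\cdot c'_j|\le L\sqrt{2\ln(2N)}.$$
Bounding the two halves of $Z_t$ separately gives $EZ_t\le L\sqrt{2\ln(2N)}$. By Markov's inequality, $\sum_tZ_t\le10L\sigma$ with probability at least $\frac9{10}$. Assume that this holds.

Since $y$ is integral, every $\lambda$ with $\|\lambda\|_1\le L$ satisfies
$$\Big\|x-y+\sum_j\lambda_jc_j\Big\|_1\ge\Phi_r(\lambda)\ge\delta_r(x)-10L\sigma=\kappa L.$$
Every other $\lambda$ has $\kappa\|\lambda\|_1\ge\kappa L$. Linear programming duality now gives
$$\max\{a\cdot(x-y):\|a\|_\infty\le1,\ |a\cdot c_j|\le\kappa\ \forall j\}=\min_\lambda\Big(\Big\|x-y+\sum_j\lambda_jc_j\Big\|_1+\kappa\|\lambda\|_1\Big)\ge\kappa L.\quad\square$$

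## 4 Roundings with a Cardinality Constraint

A cardinality constraint on $T\subseteq[n]$ requires $y(T)\in\{\lfloor x(T)\rfloor,\lceil x(T)\rceil\}$, that is, $|x(T)-y(T)|<1$. An answer $\chi$ respects it if and only if $|\chi(T)|\le1$.

**Theorem 1.** *Let $\ell\ge1$ and $x=2^{-\ell}\mathbf 1$. Consider a deterministic reduction for which one of the following holds.*

*(i) It makes at most $\ell-1$ calls, and $n\ge2^{\ell+2}$.*

*(ii) It is an $(\ell-1,N)$-reduction, and $n\ge15\cdot4^\ell N\ln n$.*

*Then there are a set $T\subseteq[n]$ and a run in which all answers satisfy $|\chi(T)|\le1$, but $|x(T)-y(T)|\ge1$.*

*Proof.* Write $z=x-y$.

(i) We maintain a family of disjoint sets on each of which all answers so far sum to zero. It starts as the family of singletons. When $S$ is submitted, pair up the members that meet $S$ in an odd number of elements and replace each pair by its union. If one such member is left over, drop it. Then answer with a signing that sums to zero on every member.

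After $t$ calls, the members have size at most $2^t$, and fewer than $2^t$ elements have been dropped. So each final member $C$ has $x(C)\le\frac12$, which implies $|z(C)|\ge x(C)$. Hence $\sum_C|z(C)|\ge n2^{-\ell}-\frac12\ge2$. Take for $T$ the union of the members with $z(C)>0$ or the union of those with $z(C)<0$, whichever has the larger $|z(T)|$.

(ii) We count sets by Fourier inversion, a method used for colorings in [HR19]. The assumption implies $n\ge60$. Split $[n]$ into six blocks, each of size at least $n/12$. Answer at random, and use Section 3 with $r=\ell-1$ and $w\equiv1$. Put $e(u)=\exp(2\pi\mathrm iu)$ and $\Gamma(T)=(\chi_j(T))_{j\in[N]}$.

Fix a run and a block $J$. Group the subsets of $J$ into *fibers* according to their value of $\Gamma$. There are at most $(2n+1)^N$ fibers. Call a fiber *rigid* if the average of $e(x(T))$ over its members has modulus greater than $\frac12$.

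For a uniformly random $T\subseteq J$ and any $v\in\mathbb Z^N$,
$$E\big(e(x(T))\,1_{\Gamma(T)=v}\big)=\int_{[0,1]^N}e(-\lambda\cdot v)\prod_{i\in J}\frac{1+e(X_r(\lambda)_i)}2\,d\lambda.$$
The modulus of this is at most
$$I_J=\int_{[0,1]^N}\prod_{i\in J}|\cos(\pi X_r(\lambda)_i)|\,d\lambda.$$
So each rigid fiber contains at most a fraction $2I_J$ of the subsets of $J$.

Now average over the run. We have $|\cos(\pi u)|\le1-4\operatorname{dist}(u,\mathbb Z)^2$ and $\varphi_0(x_i)=2^{-\ell}$. Thus Lemma 1 gives
$$EI_J\le\exp(-4|J|4^{-\ell})\le n^{-5N}.$$
Let $T_0\subseteq[n]$ be uniformly random and independent of the run. The probability that $T_0\cap J$ lies in a rigid fiber for some block $J$ is at most $12(2n+1)^Nn^{-5N}$, which is less than $(n+1)^{-N}$.

On the other hand, given $T_0$ and all earlier answers, an answer satisfies $|\chi(T_0)|\le1$ with probability at least $1/(n+1)$. So all answers do so with probability at least $(n+1)^{-N}$. Hence there are a run and a set $T_0$ such that all answers respect $T_0$ and none of the six fibers is rigid.

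Since $y$ is integral, $e(x(T))=e(z(T))$. If all values of $z$ on a fiber lie in an interval of length less than $\frac13$, then the fiber is rigid, as $\cos(\pi/3)=\frac12$. So each of our six fibers contains sets $T_J^+,T_J^-$ with $z(T_J^+)-z(T_J^-)\ge\frac13$. The unions $T^\pm=\bigcup_JT_J^\pm$ satisfy $\Gamma(T^\pm)=\Gamma(T_0)$ and $z(T^+)-z(T^-)\ge2$. One of them proves the claim. □

Theorem 1 also covers the randomized setting of [Doe06]. Let the oracle choose a uniformly random maximal pairing of $S\cap T$, give each pair random opposite signs, and sign the rest of $S$ independently. This is a mixture of the basic randomized roundings of [Doe06, Lemma 3], and hence is itself one. It returns every signing with $|\chi(T)|\le1$ with positive probability. There are only finitely many sets $T$. So under (i) or (ii), every randomized reduction violates some cardinality constraint with positive probability.

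## 5 Derandomizations

We now turn to constraints that may be violated by a small amount, starting with the bound (1).

**Theorem 2.** *Let $m\ge N$. For every deterministic $(r,N)$-reduction and every $x\in[0,1]^n$, there are a matrix $A\in[\frac14,\frac34]^{m\times n}$ and an oracle satisfying (1) with $c=3$ on all half-integral vectors, such that*
$$\|x-y\|_A\ge\frac{\delta_r(x)}{30(r+1)}.$$

*Proof.* Answer at random and put $\kappa=2\sqrt{\ln(2N)}$. By Hoeffding's inequality, with probability at least $\frac12$ all answers satisfy $|\mathbf 1\cdot\chi_j|\le\kappa\sqrt{|S_j|}$. Fix a run in which this and the conclusion of Lemma 2 both hold. One of the two vectors $b=\frac12\mathbf 1\pm\frac14a$ satisfies
$$|b\cdot(x-y)|\ge\frac{a\cdot(x-y)}4\ge\frac{\delta_r(x)}{4(1+5\sqrt2\,r)}\ge\frac{\delta_r(x)}{30(r+1)}.$$
Let all rows of $A$ equal $b$.

The $j$-th answer causes an error of $\frac12|b\cdot\chi_j|\le\frac34\sqrt{|S_j|\ln(2m)}$. The half-integral vector $x'$ being rounded has $b\cdot x'\ge|S_j|/8$, so (1) holds with $c=3$. On sets that were not submitted, the oracle sorts the entries of $b$ and alternates signs. This causes an error of at most $\frac12$, which also satisfies (1). □

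Take $x=2^{-\ell}\mathbf 1$, $r=\ell-1$ and $\mu=n2^{-\ell}$. The error is then at least $\mu/(30\ell)$, while $(Ax)_i\le\mu$. So the output violates (1) with a given constant $C\ge1$ as soon as $\mu>(30C\ell)^2\ln(2m)$. For $m=n^{O(1)}$, this covers all $\ell\le\log n-3\log\log n-O(1)$.

**Theorem 3.** *For every deterministic $(r,N)$-reduction and every $x\in[0,1]^n$, there are a matrix $A\in[-1,1]^{1\times n}$ and an $A$-oracle such that*
$$\|x-y\|_A\ge\frac{\delta_r(x)}{1+10r\sqrt{2n\ln(2N)}}.$$

*Proof.* Apply Lemma 2 with $\kappa=n^{-1/2}$, and let $a$ be the only row of $A$. On sets that were not submitted, choose the signs one at a time so that the running sum stays in $[-1,1]$. □

## 6 Reductions That May Fail

In Section 5 we chose the matrix after the run. Against a reduction that may fail with constant probability, it must be fixed in advance, and the answers must not give it away.

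We hide a random partition of the variables in a hashing matrix as in [CCF04]. We measure the errors on its parts by a random polytope with few vertices, in the spirit of Gluskin [Glu81].

We need Tusnády's inequality (see [CP04]). For every integer $s\ge0$ there is a function $q_s$ such that, for a standard normal variable $g$, the value $q_s(g)$ is distributed as a sum of $s$ independent uniform signs, and
$$|q_s(g)-\sqrt s\,g|\le2+g^2/4. \tag{4}$$

**Theorem 4.** *There are absolute constants $c,C>0$ with the following property. For every randomized $(r,N)$-reduction and every $x\in[0,1]^n$, there are a real matrix $A$ and a deterministic $A$-oracle such that, with probability at least $\frac34$,*
$$\|x-y\|_A\ge\frac{c\,\delta_r(x)}{n^{3/4}\ln(2nN)}-C.$$

*Proof.* Put $\Lambda=\ln(2nN)$. We have $\delta_r(x)\le n2^{-r}$ and may take $C/c$ large. So the claim is trivial unless $n$ is large, $r\le\log n$ and $\Lambda\le n^{1/4}$, which we now assume. We construct a random instance on which every deterministic reduction has the claimed error with probability at least $\frac34$. The theorem then follows by averaging.

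*The matrix.* Let $d=\lceil\sqrt n\rceil$ and $\tau=C_1\Lambda$, where $C_1$ is a large constant. Let $H$ be a $d\times n$ matrix with independent columns. Each column has a uniform sign in a uniformly random row and zeros elsewhere.

For $k\in[10N^2]$ and $s\in[n]$, let $g_{k,s}\in\mathbb R^d$ be independent standard Gaussian vectors. Put
$$p_{k,s}=\sqrt{s/d}\;g_{k,s},\qquad K=\operatorname{conv}\{\pm p_{k,s}\}+[-\tau,\tau]^d.$$
This symmetric polytope can be written as $K=\{v:\|Gv\|_\infty\le1\}$. Let $A=GH$. Then $\|v\|_A\le1$ if and only if $Hv\in K$.

*The oracle.* Do the following independently for every non-empty set $S$. Let $s=|S|$, and let $s_b$ be the number of columns in $S$ whose non-zero entry lies in row $b$. Choose $k(S)\in[10N^2]$ uniformly and put $g=g_{k(S),s}$. Choose a *proposal* $\chi$ uniformly among the signings of $S$ with
$$(H\chi)_b=q_{s_b}(g_b)\qquad\text{for all }b\in[d].$$
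If $\|H\chi-p_{k(S),s}\|_\infty\le\tau$, accept the proposal as the answer to $S$. Otherwise answer with any signing satisfying $\|H\chi\|_\infty\le1$. In both cases $H\chi\in K$, so this is an $A$-oracle.

*An ideal run.* Consider a run in which every call uses a fresh Gaussian vector $g$ and is answered by its proposal. Given $H$ and the earlier answers, each proposal is a uniformly random signing. So this run is distributed as in Section 3 and is independent of $H$.

We couple it with the real run by deferred decisions. Draw $k(S_j)$ when $S_j$ is submitted. If this index has not occurred before, declare the fresh vector to be $g_{k(S_j),|S_j|}$ and use the same proposal in the real instance. Draw all remaining data afterwards. The two runs agree unless an index repeats or a proposal is rejected. An index repeats with probability at most $\frac1{20}$.

Given the ideal run, each $s_b$ is binomial with mean $s/d$. By Bernstein's inequality and the Gaussian tail bound, with probability $1-o(1)$ all calls and all $b$ satisfy
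$$\big|\sqrt{s_b}-\sqrt{s/d}\big|=O(\sqrt\Lambda),\qquad|g_b|=O(\sqrt\Lambda).$$
By (4), all proposals are then accepted, provided $C_1$ is large enough.

*A separating functional.* Let $z=x-y$ in the ideal run. Apply Lemma 2 with $\kappa=n^{1/4}\Lambda\ge10\sigma$. With probability at least $\frac9{10}$ it gives an $a\in[-1,1]^n$ with
$$|a\cdot\chi_j|\le n^{3/4}\Lambda\ \text{ for all }j,\qquad a\cdot z\ge\tfrac12\delta_r(x).$$
We choose $a$ as a function of the ideal run, so it is independent of $H$. Put $u=Ha$.

With probability $1-o(1)$, each row of $H$ has at most $2\sqrt n$ non-zero entries. Condition on such positions and on the ideal run. For fixed $v\in[-1,1]^n$, the sum $u\cdot Hv=\sum_b(Ha)_b(Hv)_b$ has mean $a\cdot v$ and independent terms. Each term is a product of two variables of subgaussian norm $O(n^{1/4})$, so it has subexponential norm $O(\sqrt n)$. By Bernstein's inequality [Ver18, Section 2.8], with probability $1-o(1)$,
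$$|u\cdot Hv-a\cdot v|=O\big(\sqrt n(\sqrt{d\Lambda}+\Lambda)\big)=O(n^{3/4}\Lambda)\qquad\text{for all }v\in\{a,z,\chi_1,\dots,\chi_N\}. \tag{5}$$
The case $v=a$ gives $\|u\|_2=O(\sqrt n)$, and hence $\|u\|_1=O(n^{3/4})$.

We now bound $u$ on $K$. If $p_{k,s}$ was used for the $j$-th call and the proposal was accepted, then
$$|u\cdot p_{k,s}|\le|u\cdot H\chi_j|+\tau\|u\|_1=O(n^{3/4}\Lambda).$$
The unused $p_{k,s}$ are independent of $u$. With probability $1-o(1)$, they all satisfy
$$|u\cdot p_{k,s}|=O\big(\sqrt{\Lambda n/d}\,\|u\|_2\big)=O(n^{3/4}\Lambda).$$
Thus $\max_{v\in K}u\cdot v=O(n^{3/4}\Lambda)$. On the other hand, (5) gives $u\cdot Hz\ge\frac12\delta_r(x)-O(n^{3/4}\Lambda)$. The claimed bound follows from
$$u\cdot Hz\le\|z\|_A\max_{v\in K}u\cdot v.$$
The total failure probability is at most $\frac1{20}+\frac1{10}+o(1)<\frac14$. □

## 7 Matching Upper Bounds

In this section we show that Theorems 3 and 4 are sharp up to polylogarithmic factors and an additive constant. Throughout, $n$ is sufficiently large.

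**Theorem 5.** *For every $r\ge1$ there are a deterministic and a randomized $(r,n^9+r)$-reduction with the following guarantees, for every real matrix $A$, every $A$-oracle and every $x\in[0,1]^n$.*

*(i) The deterministic one achieves $\|x-y\|_A\le1+2^{-r}\,O(n^{1/2}\log^{3/2}n)$.*

*(ii) The randomized one achieves $\|x-y\|_A\le1+2^{-r}Z$, where $Z\ge0$ and $EZ=O(n^{1/4}\log^{7/2}n)$.*

### 7.1 Finding an Ellipsoid in One Round

Bounding discrepancy through an ellipsoid is a familiar idea when the matrix is known [MNT20, DNTT18]. We show that a suitable ellipsoid can be read off from the answers to one fixed list of sets. We start with a variant of a standard fact on covering radii (cf. [LSV86, GMR05]).

**Lemma 3.** *Let $\mathcal L$ be a lattice of rank $p$ with determinant at least $\eta^p$, where $\eta>0$. Then at least half of the classes in $\mathcal L/2\mathcal L$ contain no vector of squared length at most $p\eta^2/70$.*

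*Proof.* Suppose that more than half of the classes contain a vector of length at most $R$. Every class is a sum of two such classes, so it contains a vector of length at most $2R$. Hence any point of $2^{-k}\mathcal L$ can be moved into $2^{-k+1}\mathcal L$ by a step of length at most $2^{-k}\cdot2R$. Summing over $k$ shows that $\mathcal L$ has covering radius at most $2R$. Comparing volumes gives $(2R)^p(2\pi e/p)^{p/2}\ge\eta^p$. Thus $R^2\ge p\eta^2/(8\pi e)>p\eta^2/70$. □

**Lemma 4.** *There are $N=n^9$ sets $S_1,\dots,S_N\subseteq[n]$ such that, for all signings $\chi_j$ of the $S_j$, the matrix $\Sigma=\frac1N\sum_j\chi_j\chi_j^T$ is invertible and satisfies $\operatorname{tr}\Sigma^{-1}=O(n\log^3n)$.*

*Proof.* Draw a set $S$ as follows. Choose $q$ uniformly among the powers of two in $[n]$, including $1$. Choose $i_1,\dots,i_q\in[n]$ independently and uniformly. Let $S$ be a uniformly random subset of $\{i_1,\dots,i_q\}$.

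For an orthogonal projection $P$ of rank $k\ge1$, let $f_P(S)$ be the minimum of $\|P\chi\|_2^2$ over all signings $\chi$ of $S$. We claim that
$$Ef_P(S)=\Omega\big(k^2/(n\log^2n)\big). \tag{6}$$

With probability $\Omega(1/\log n)$ we have $\frac{k+1}4<q\le\frac{k+1}2$. Condition on this value of $q$. Let $\eta_j$ be the distance from $Pe_{i_j}$ to the span of the other $q-1$ vectors $Pe_{i_l}$. Given the other indices, $\eta_j^2$ is a random diagonal entry of a projection of rank at least $k-q+1\ge k/2$. Therefore
$$E\sum_j\eta_j^2\ge\frac{qk}{2n}\ge\frac{k^2}{8n}.$$

Fix indices with $\sum_j\eta_j^2>0$, and order them so that $\eta_1\ge\dots\ge\eta_q$. Some $p\in[q]$ satisfies $p\eta_p^2\ge\sum_j\eta_j^2/(1+\ln n)$. Project $Pe_{i_1},\dots,Pe_{i_p}$ onto the orthogonal complement of the remaining $q-p$ vectors. The images have Gram–Schmidt lengths at least $\eta_p$. So they form a basis of a lattice $\mathcal L$ with determinant at least $\eta_p^p$.

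As $\eta_p>0$, each of $i_1,\dots,i_p$ occurs only once among the $q$ indices. For every signing $\chi$ of $S$, the image of $P\chi$ lies in $\mathcal L$. Its class modulo $2\mathcal L$ is the indicator vector of $S\cap\{i_1,\dots,i_p\}$, which is uniformly random. By Lemma 3, the conditional expectation of $f_P(S)$ is at least $p\eta_p^2/140$. This proves (6).

Now draw $S_1,\dots,S_N$ independently. There is a set of at most $(3n^5)^{n^2}$ projections that approximates every projection entrywise within $n^{-5}$. Such an approximation changes $f_P$ by at most $n^{-3}$. Since $0\le f_P\le n$, Hoeffding's inequality shows that the sample mean of a fixed $f_P$ deviates from its expectation by more than $n^{-2}$ with probability at most $2e^{-2n^3}$. So there are sets $S_j$ whose sample means satisfy (6) for all $P$ simultaneously.

Fix such sets and any signings. Let $\mu_1\le\dots\le\mu_n$ be the eigenvalues of $\Sigma$, and let $P$ project onto the first $k$ eigenvectors. Then
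$$k\mu_k\ge\operatorname{tr}(P\Sigma)\ge\frac1N\sum_jf_P(S_j)=\Omega\big(k^2/(n\log^2n)\big).$$
Summing $1/\mu_k$ over $k$ completes the proof. □

### 7.2 Rounding

For part (ii) we use three published results. Here $g$ denotes a standard Gaussian vector, and $Y$ is called $\beta$-subgaussian if $Ee^{\theta\cdot Y}\le e^{\beta^2\|\theta\|_2^2/2}$ for all $\theta$.

(a) *The Gram–Schmidt walk* [BDGL19]. Given vectors $v_i$ of length at most one and $x\in[0,1]^n$, one can sample $y\in\{0,1\}^n$ such that $\sum_i(y_i-x_i)v_i$ is $O(1)$-subgaussian. Integral coordinates of $x$ are not changed.

(b) *Talagrand's comparison theorem* (see [Ver18, Section 8.6]). If $Y$ is $O(1)$-subgaussian, then $E\|Y\|=O(E\|g\|)$ for every norm.

(c) *The factorization theorem* of Dadush, Nikolov, Talwar and Tomczak-Jaegermann [DNTT18], applied to the standard basis. Let $\|\cdot\|$ be a norm on $\mathbb R^n$ in which every $S\subseteq[n]$ has a signing of norm at most one. Then there is an invertible matrix $R$ with columns of Euclidean length at most one such that $E\|R^{-1}g\|=O(\log^{5/2}n)$.

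*Proof of Theorem 5.* We give one-round reductions with error $O(n^{1/2}\log^{3/2}n)$ and expected error $O(n^{1/4}\log^{7/2}n)$, respectively, which do not change integral coordinates. This suffices. Applying them to the fractional parts of $2^{r-1}x$ rounds $x$ to a vector in $[0,1]^n$ of binary length $r-1$, with the error scaled by $2^{1-r}$. Digit by digit rounding then finishes with an additional error of less than one.

Submit the non-empty sets of Lemma 4 and put $M=\Sigma^{-1}$. Every row $a$ of $A$ satisfies $a^T\Sigma a\le1$. By the Cauchy–Schwarz inequality,
$$\|v\|_A^2\le v^TMv\qquad\text{for all }v\in\mathbb R^n. \tag{7}$$

(i) An independent randomized rounding $y$ of $x$ has $E\,(x-y)^TM(x-y)\le\frac14\operatorname{tr}M$. Output a rounding for which the quadratic form is at most this value. The claim follows from (7) and Lemma 4.

(ii) We have $M_{ii}\ge1/\Sigma_{ii}\ge1$. Split $[n]$ into $O(\log n)$ classes $I=\{i:\rho/2<M_{ii}\le\rho\}$, where $\rho=1,2,4,\dots$. Each class satisfies $\rho|I|\le2\operatorname{tr}M$. We round the classes separately.

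On $\mathbb R^I$ put $Q=\mathrm{Id}+M_{II}/\rho$. Apply (a) to the vectors $Q^{1/2}e_i/\sqrt2$, which have length at most one. Let $v\in\mathbb R^I$ be the resulting vector of rounding errors.

For the analysis, append the identity matrix to $A$. The oracle remains valid, and $\|\cdot\|_A$ becomes a norm and does not decrease. By (b), we have $E\|v\|_A=O(E\|h\|_A)$, where $h=Q^{-1/2}g$ is a standard Gaussian vector for the inner product given by $Q$.

Take $R$ from (c). Let $F\subseteq\mathbb R^I$ be spanned by the eigenvectors of $(R^TR)_{II}$ with eigenvalue at most $\sqrt n$. This matrix has trace at most $|I|$, so $F$ has codimension at most $|I|/\sqrt n$. Write $h=h'+h''$, where $h'$ is the $Q$-orthogonal projection of $h$ onto $F$. By (7),
$$E\|h''\|_A^2\le\rho\,E(h''^TQh'')=\rho\operatorname{codim}F\le2\operatorname{tr}M/\sqrt n=O(\sqrt n\log^3n).$$

Every $f\in F$ satisfies $\|Rf\|_2^2\le\sqrt n\,\|f\|_2^2\le\sqrt n\,f^TQf$. So the Gaussian vector $Rh'$ has covariance at most $\sqrt n\,\mathrm{Id}$. Adding an independent centered Gaussian vector cannot decrease an expected norm. Hence
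$$E\|h'\|_A\le n^{1/4}E\|R^{-1}g\|_A=O(n^{1/4}\log^{5/2}n).$$
Summing over the classes proves (ii). □

Applying Theorems 3 and 4 to $x=2^{-r-1}\mathbf 1$, and combining them with Theorem 5, Markov's inequality and digit by digit rounding, we obtain the following.

**Corollary 1.** *Fix $C\ge2$ and $k\ge10$. Consider reductions with at most $n^k$ calls that achieve $\|x-y\|_A\le C$ for all real matrices $A$ and all $A$-oracles. Put $\alpha=\frac12$ for deterministic reductions, and $\alpha=\frac14$ for randomized ones with success probability at least $\frac23$.*

*(i) For vectors of binary length $\ell\le\alpha\log n-O(\log\log n)$, the optimal number of rounds is exactly $\ell$.*

*(ii) For every larger binary length, and for arbitrary $x\in[0,1]^n$, it is $\alpha\log n\pm O(\log\log n)$.*

## 8 A Word on the Model

Our lower bounds concern black-box reductions. They do not restrict algorithms that read the constraints, such as those of [Sri01, GKPS02].

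The matrices in Theorems 3 and 4 may have negative entries, and we place no bound on the number of rows in Theorem 4. Theorem 5 saves rounds at the price of many more calls, and it does not preserve exact constraints. Its deterministic version is non-uniform, since the list in Lemma 4 is obtained by the probabilistic method.

Theorem 1(ii) needs a sublinear number of calls. We do not know whether an exact cardinality constraint still forces $\Omega(\log n)$ rounds when an arbitrary polynomial number of calls is allowed.
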